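\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Network growth as an elementary route to the mean and dispersion\\
of covariances in random linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dahmen, Diesmann, and Helias used field theory to find the
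leading-order mean and dispersion of covariances in large random
linear networks. We give an elementary proof that builds the network
one neuron at a time and needs no result from random matrix theory.
It covers independent, identically distributed weights with finite
moments of all orders and variance $\sigma^{2}/N$, for every fixed
$\sigma<1$ and any mean weight $\mu$ with $N\mu$ bounded away from one.
Self-averaging is proved along the way. For Gaussian weights the
original expressions hold as stated. For other weights, including
Erd\H{o}s--R\'enyi networks of fixed connection probability, one of
them needs a correction: the variance of auto-covariances contains a
term proportional to the fourth cumulant of the weights.
\end{abstract}

\maketitle

Random connections make each pair of neurons in a recurrent network
covary in its own way. In a linear network of $N$ units, the covariance
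of a typical pair is of order $N^{-1/2}$, whereas the average over
pairs is only of order $N^{-1}$. Dahmen, Diesmann, and Helias
\cite{DDH} expressed both quantities by the statistics of the weights
and used them to estimate how close motor cortex is to instability.
Their derivation averages a generating functional over the disorder,
introduces auxiliary fields, and expands around a source-dependent
saddle point. It assumes that averages over neurons equal averages over
networks.

Later work has reached the dispersion of cross-covariances by replicas
\cite{Layer}, from the eigenvalue distribution of the covariance matrix
\cite{Hu}, and by a two-site cavity method that solves self-consistently
for a set of correlators \cite{Clark23,Clark26}. These methods extend
to richer models than the one considered here. A rigorous treatment
must also control the inverse of a non-normal random matrix. O'Rourke
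\cite{ORourke} obtains the fluctuations of its entries by block
inversion and a bound on the operator norm, which limits the coupling
to half its critical value. The full subcritical range is reached with
the heavier tools of random matrix theory, as in
Refs.~\cite{EKR,Feng} on related traces and on equal-time covariances.

Here we let the network grow. The effect of one additional neuron is
known exactly and gives four scalar differential equations in the
network size, which can be solved by inspection. Their solution yields
the desired moments and also shows that the inverse stays under
control, so no separate spectral estimate is needed. The whole proof
rests on one block inversion, one rank-one inversion, and one
martingale inequality. The ingredients are classical: adding a unit is
the step of the cavity method \cite{MPV}, used for the present problem
in Refs.~\cite{ORourke,Clark23}; flows in the size of a matrix appear
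in Ref.~\cite{Brezin}; and the comparison of a stopped random process
with a differential equation follows Refs.~\cite{Kurtz,Wormald}.

A stable network $\dot{\bx}=-\bx+\bW\bx+\boldsymbol{\xi}$, driven by
independent white noise of strength $D>0$, has the integral covariances
\begin{equation}
\bc=D\,(\Id-\bW)^{-1}(\Id-\bW\T)^{-1}.\label{eq:c}
\end{equation}
We study this matrix for weights
\begin{equation}
W_{ij}=\mu+J_{ij},\quad J_{ij}=\sqrt{\epsilon}\,\eta_{ij},\quad
\epsilon=\sigma^{2}/N.\label{eq:W}
\end{equation}
The $\eta_{ij}$ are independent copies of a fixed real variable with
mean zero, variance one, fourth cumulant $\kappa$, and finite moments
of all orders. The coupling $0<\sigma<1$ is fixed, and we put
$m=1/(1-\sigma^{2})$. The mean $\mu$ may depend on $N$ in any way such
that $|1-N\mu|\ge\rho$ for a fixed $\rho>0$. This includes
$\mu\propto N^{-1/2}$ and is the condition $\gamma=\cO(1/N)$ of
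Ref.~\cite{DDH}, where
\[
\gamma=\frac{1}{N}\left[\frac{1}{(1-N\mu)^{2}}-1\right]
\]
is defined by $c_{ij}=D(\delta_{ij}+\gamma)$ at $\bJ=0$. We denote by
$\overline{c_{ii}}$ and $\overline{\delta c_{ii}^{2}}$ the mean and
variance of the diagonal entries of $\bc$ in a single network, and by
$\overline{c_{ij}}$ and $\overline{\delta c_{ij}^{2}}$ those of the
off-diagonal entries. The goal is their behavior for $N\to\infty$,
Eqs.~\eqref{eq:mean} and \eqref{eq:var} below.

We write $\langle\cdot\rangle$ for the disorder average,
$\|Y\|_{r}=\langle|Y|^{r}\rangle^{1/r}$, and $|\cdot|$ for the Euclidean
norm of a vector or the Frobenius norm of a matrix. Constants
$K,K_{r}$ do not depend on $N$ or on any index. An event is
\emph{typical} if it fails with probability at most $K_{r}N^{-r}$ for
every $r$; an intersection of polynomially many typical events is
typical. The notation $Y=\cO(N^{\alpha})$ means that $Y$ is defined on a
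typical event $\Omega$ and $\|1_{\Omega}Y\|_{r}\le K_{r}N^{\alpha}$ for
every $r$. By the inequalities of Minkowski and H\"older, such bounds
can be added and multiplied. The symbol $o(1)$ denotes convergence to
zero in probability.

Burkholder's inequality \cite{Burkholder} is used in the following
form: martingale differences $Y_{k}$ satisfy, for $r\ge2$,
\begin{equation}
\Big\|\sum_{k}Y_{k}\Big\|_{r}^{2}\le K_{r}\sum_{k}\|Y_{k}\|_{r}^{2}.
\label{eq:burk}
\end{equation}
Let the entries of $\bv$ and $\bw$ be independent copies of $J_{11}$.
For a fixed vector $\bx$ and matrix $\bM$, Eq.~\eqref{eq:burk} gives the
standard bounds
\begin{equation}
\begin{aligned}
\|\bx\T\bw\|_{r}&\le K_{r}\sqrt{\epsilon}\,|\bx|,\\
\|\bw\T\bM\bv\|_{r}+\|\bw\T\bM\bw-\epsilon\,\tr\bM\|_{r}
&\le K_{r}\,\epsilon\,|\bM|.
\end{aligned}\label{eq:forms}
\end{equation}
The first is immediate. For the second take $Y_{k}=w_{k}(\bM\bv)_{k}$
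and $Y_{k}=M_{kk}(w_{k}^{2}-\epsilon)+w_{k}\sum_{l<k}(M_{kl}+M_{lk})w_{l}$,
and bound the inner sums by the first.

We begin with the centered weights $\bJ$ and restore $\mu$ at the end.
Keeping $\epsilon$ fixed, let $\bJ_{n}$ be the connectivity among the
first $n$ neurons, $\bG_{n}=(\Id-\bJ_{n})^{-1}$, and
$\bC_{n}=\bG_{n}\bG_{n}\T$. We drop the index $n$ where possible.
Neuron $n+1$ brings incoming weights $\bw$, outgoing weights $\bv$, and
a self-connection $z$, independent of each other and of $\bJ_{n}$.
Define
\begin{gather*}
s=1-z-\bw\T\bG\bv,\qquad h=1+\bw\T\bC\bw,\\
\ba=\begin{pmatrix}\bC\bw\\0\end{pmatrix},\qquad
\bb=\begin{pmatrix}\bG\bv\\1\end{pmatrix}.
\end{gather*}
If $\bG$ exists and $s\neq0$, block inversion and multiplication by the
transpose give
\begin{align}
\bG_{n+1}&=\bG+s^{-1}\,\bb\,(\bw\T\bG,\;1),\label{eq:G}\\
\bC_{n+1}&=\bC+s^{-1}(\ba\bb\T+\bb\ba\T)+s^{-2}h\,\bb\bb\T,\label{eq:C}
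\end{align}
where $\bG$ and $\bC$ are padded with zeros when needed.

With $\be$ the vector of ones, we follow the four numbers
$y_{n}=(A,B,P,Q)$,
\begin{align*}
A&=1+\epsilon\,\tr\bC, & B&=\epsilon\,\tr\bC^{2},\\
P&=\epsilon\,\be\T\bG\be, & Q&=1+\epsilon\,\be\T\bC\be,
\end{align*}
starting from the empty network, $y_{0}=(1,0,0,1)$. The last two are
needed only for $\mu\neq0$. By Eqs.~\eqref{eq:G} and \eqref{eq:C},
$y_{n+1}-y_{n}=\epsilon\,\Phi(\bb/s)$ holds exactly, with
\begin{align*}
\Phi_{A}(\bb)&=2\,\ba\T\bb+h|\bb|^{2},\\
\Phi_{B}(\bb)&=2h\,\bb\T\bC\bb+2|\ba|^{2}|\bb|^{2}+h^{2}|\bb|^{4}\\
&\quad+4\,\ba\T\bC\bb+2(\ba\T\bb)^{2}+4h|\bb|^{2}\,\ba\T\bb,\\
\Phi_{P}(\bb)&=(\be\T\bb)(1+\bw\T\bG\be),\\
\Phi_{Q}(\bb)&=2(\be\T\ba)(\be\T\bb)+h(\be\T\bb)^{2}.
\end{align*}

To estimate one step, fix $\bJ_{n}$ with $|y_{n}|\le K$. Then $|\bG|$,
$|\bC|=|\bG\T\bG|$, and $|\bG\T\be|$ are $\cO(N^{1/2})$. The operator norm
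of $\bG$ is at most $|\bC|^{1/2}$, so each further factor $\bG$ or
$\bG\T$ costs at most $\cO(N^{1/4})$. This crude bound suffices.
Inserted in Eq.~\eqref{eq:forms}, it gives, with no exceptional event,
\begin{equation}
\begin{aligned}
s-1,\ \ h-A,\ \ |\bb|^{2}-A&=\cO(N^{-1/2}),\\
\ba\T\bb&=\cO(N^{-1/4}),\\
|\ba|^{2},\ \ \bb\T\bC\bb,\ \ \be\T\bb&=\cO(1),\\
\ba\T\bC\bb,\ \ \be\T\ba,\ \ \bw\T\bG\be&=\cO(N^{1/4}).
\end{aligned}\label{eq:sizes}
\end{equation}
In particular $|s-1|\le1/2$ is typical. Each term of $\Phi(\bb)$ is
$\cO(N^{1/4})$ and homogeneous in $\bb$, so on that event
$\Phi(\bb/s)=\Phi(\bb)+\cO(N^{-1/4})$.

Let $\langle\cdot\rangle'$ denote the average over $\bv,\bw,z$. It
factorizes, because $\ba$ and $h$ depend only on $\bw$, and $\bb$ only
on $\bv$. We have $\langle\ba\rangle'=0$,
$\langle h\rangle'=\langle|\bb|^{2}\rangle'=A$,
$\langle|\ba|^{2}\rangle'=\langle\bb\T\bC\bb\rangle'=B$,
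$\langle\be\T\bb\rangle'=1$, and $\langle(\be\T\bb)^{2}\rangle'=Q$. The first
two lines of Eq.~\eqref{eq:sizes} handle $h^{2}|\bb|^{4}$ and the last
two terms of $\Phi_{B}$. Hence
$\langle\Phi(\bb)\rangle'=F(y_{n})+\cO(N^{-1/4})$ with
\begin{equation}
F(y)=\left(A^{2},\;4AB+A^{4},\;1,\;AQ\right).\label{eq:F}
\end{equation}
The solution of $dy/dt=F(y)$ that starts at $y_{0}$ is
\begin{equation}
y(t)=\left(\frac{1}{1-t},\;\frac{t}{(1-t)^{4}},\;t,\;\frac{1}{1-t}\right).
\label{eq:flow}
\end{equation}
It is smooth up to $t=N\epsilon=\sigma^{2}$, the size of the complete
network.

To show that the network follows this curve, let $\tau$ be the first
$n\le N$ at which $\bG_{n}$ does not exist or
$|y_{n}-y(n\epsilon)|>1$, with $\tau=\infty$ if there is none. The
estimates above apply to all steps $k<\min(\tau,N)$. We work on the
typical event that $|s-1|\le1/2$ in all these steps, on which the
inverse exists up to and including step $\min(\tau,N)$. The martingale
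differences $1_{k<\tau}[\Phi(\bb)-\langle\Phi(\bb)\rangle']$ are
$\cO(N^{1/4})$. By Eq.~\eqref{eq:burk}, their partial sums times
$\epsilon$ are $\cO(N^{-1/4})$. Moreover, $F$ is Lipschitz on bounded
sets, and $y(t+\epsilon)-y(t)=\epsilon F(y(t))+\cO(N^{-2})$. The deviation
$d_{n}=|y_{n}-y(n\epsilon)|$, frozen after step $\tau$, therefore obeys
\[
d_{n}\le K\epsilon\sum_{k<n}d_{k}+\cO(N^{-1/4}).
\]
Taking $r$-norms and iterating amplifies the error by at most
$(1+K\epsilon)^{N}\le e^{K}$, so $d_{n}=\cO(N^{-1/4})$. Since $\tau\le N$
would force $d_{N}>1$, Markov's inequality shows that $\tau=\infty$ is
typical. Thus
\begin{equation}
y_{n}=y(n\epsilon)+\cO(N^{-1/4})\quad\text{for all }n\le N.\label{eq:track}
\end{equation}
At $n=N$ and with $\bu=\be/\sqrt{N}$, this says, up to errors
$\cO(N^{-1/4})$,
\begin{equation}
A\simeq\bu\T\bC\bu\simeq m,\quad|\bC|^{2}/N\simeq m^{4},\quad
\bu\T\bG\bu\simeq1.\label{eq:end}
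\end{equation}

The spread of the auto-covariances can be read off from the last step,
$n=N-1$. Put $Z_{i}=\sqrt{N}\,[(\bC_{N})_{ii}-A_{N}]$, and define
$Z_{i}^{-}$ in the same way from $\bC_{N-1}$ and $A_{N-1}$.
Equation~\eqref{eq:C} gives $(\bC_{N})_{NN}=h/s^{2}$, and
$A_{N}-A_{N-1}=\epsilon\,\Phi_{A}(\bb/s)=\cO(1/N)$. Expanding around $s=1$,
we find $Z_{N}=\zeta+\cO(N^{-1/2})$ with
\[
\zeta=\sqrt{N}\left[h-A+2A\,(z+\bw\T\bG\bv)\right]=\cO(1).
\]
Any neuron can be added last, so $Z_{i}=\cO(1)$ for all $i$, and
likewise $Z_{i}^{-}=\cO(1)$. The diagonal entries of $\bC_{N}$ and
$\bC_{N-1}$ are therefore $m+\cO(N^{-1/4})$. Given $\bJ_{N-1}$, the
variables $h-A$, $z$, and $\bw\T\bG\bv$ are centered and uncorrelated,
with variances $\epsilon^{2}(2\,\tr\bC^{2}+\kappa\sum_{i}C_{ii}^{2})$,
$\epsilon$, and $\epsilon^{2}\,\tr\bC$. Hence $\langle\zeta\rangle'=0$ and,
using $\sigma^{2}m=m-1$,
\begin{align}
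\langle\zeta^{2}\rangle'
&=\sigma^{2}\Big(2B+4A^{3}+\kappa\epsilon\sum_{i}C_{ii}^{2}\Big)
=V+\cO(N^{-1/4}),\nonumber\\
V&=2(m^{4}-m^{2})+\kappa\sigma^{4}m^{2}.\label{eq:V}
\end{align}

This variance is self-averaging, because the last neuron barely changes
the auto-covariance of any other. The first row of $\bG$ has norm
$\sqrt{C_{11}}=\cO(1)$, so that of $\bC$ has norm $\cO(N^{1/4})$. Thus
$b_{1}=\cO(N^{-1/2})$ and $a_{1}=\cO(N^{-1/4})$, and Eq.~\eqref{eq:C}
yields $Z_{1}=Z_{1}^{-}+\cO(N^{-1/4})$. Let $f(x)=x$ or $f(x)=x^{2}-V$,
so that $\langle f(\zeta)\rangle'=\cO(N^{-1/4})$. The bounds that concern
only the first $N-1$ neurons hold on a typical event $\Omega^{-}$
determined by $\bJ_{N-1}$. For any typical $\Omega\subset\Omega^{-}$ on
which the other bounds hold too,
\begin{align*}
&\langle1_{\Omega}f(Z_{1})f(Z_{N})\rangle\\
&\quad=\big\langle1_{\Omega^{-}}f(Z_{1}^{-})\,\langle f(\zeta)\rangle'\big\rangle
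+\cO(N^{-1/4})=\cO(N^{-1/4}).
\end{align*}
Here we replaced $Z_{1},Z_{N}$ by $Z_{1}^{-},\zeta$ and then $\Omega$ by
$\Omega^{-}$. The Cauchy--Schwarz inequality permits the latter, since
$1_{\Omega^{-}}f(Z_{1}^{-})f(\zeta)$ has a bounded second moment.
Relabeling gives the same bound for every pair $i\neq j$, and we take
for $\Omega$ the intersection of the events of all pairs. The terms
$i=j$ are bounded, so $1_{\Omega}N^{-1}\sum_{i}f(Z_{i})$ tends to zero in
mean square. The two choices of $f$ together give, for $\bC=\bC_{N}$,
\begin{equation}
\sum_{i}\left(C_{ii}-\overline{C_{ii}}\right)^{2}=V+o(1).\label{eq:diag}
\end{equation}

It remains to restore the mean weight, which adds the rank-one matrix
$\beta\bu\bu\T$ with $\beta=N\mu$. From now on $\bG=\bG_{N}$. As
$\beta/(1-\beta)$ is bounded, Eq.~\eqref{eq:end} gives
\[
1-\beta\,\bu\T\bG\bu=(1-\beta)\left[1+\cO(N^{-1/4})\right],
\]
and so $\theta=\beta/(1-\beta\,\bu\T\bG\bu)=\cO(1)$. With $\bg=\bG\bu$, the
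inverse $(\Id-\bW)^{-1}=(\Id+\theta\,\bg\bu\T)\,\bG$ typically exists, and
\begin{align}
\frac{\bu\T\bc\bu}{D}&=\frac{\bu\T\bC\bu}{(1-\beta\,\bu\T\bG\bu)^{2}}
=\frac{m}{(1-\beta)^{2}}+o(1),\label{eq:pop}\\
\bc/D-\bC&=\bg\bq\T+\bq\bg\T,\label{eq:rank}
\end{align}
where $\bq=\theta\,\bC\bu+\frac{1}{2}\theta^{2}(\bu\T\bC\bu)\,\bg$.

The correction \eqref{eq:rank} is too small to affect the dispersion.
The $Q$ component of Eq.~\eqref{eq:track}, applied to $\bJ\T$, shows that
$|\bG_{n}\be|=\cO(N^{1/2})$. Hence $|\bg|=\cO(1)$ and
$|\bq|=\cO(N^{1/4})$. By the last row of Eq.~\eqref{eq:G},
$\sqrt{N}g_{N}=(1+\bw\T\bG_{N-1}\be)/s=\cO(1)$. The same holds for every
$g_{i}$, so
$\max_{i}g_{i}^{2}\le(\sum_{i}g_{i}^{8})^{1/4}=\cO(N^{-3/4})$. The matrix
\eqref{eq:rank} thus has Frobenius norm $\cO(N^{1/4})$, and its diagonal
has Euclidean norm at most $2|\bq|\max_{i}|g_{i}|=\cO(N^{-1/8})$. By the
triangle inequality, Eqs.~\eqref{eq:end} and \eqref{eq:diag} imply, in
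probability,
\[
\overline{c_{ii}}\to Dm,\quad N\,\overline{\delta c_{ii}^{2}}\to D^{2}V,\quad
|\bc|^{2}/N\to D^{2}m^{4}.
\]
The off-diagonal moments follow from these limits and
Eq.~\eqref{eq:pop} by subtraction:
\begin{align*}
(N-1)\,\overline{c_{ij}}&=\bu\T\bc\bu-\overline{c_{ii}}=Dm\,N\gamma+o(1),\\
(N-1)\,\overline{c_{ij}^{2}}&=\frac{|\bc|^{2}}{N}-\overline{c_{ii}^{2}}
=D^{2}(m^{4}-m^{2})+o(1).
\end{align*}
The square of $\overline{c_{ij}}$ is of order $N^{-2}$ and does not
contribute to the variance at leading order.

We state the result in the variables of Ref.~\cite{DDH},
$R^{2}=(1+\gamma)\sigma^{2}=\sigma^{2}+\cO(1/N)$ and
$D_{\mathrm{r}}=D/(1-R^{2})$, using $m^{2}-1=\sigma^{2}(m^{2}+m)$.
\emph{For the ensemble \eqref{eq:W}, with finite moments of all orders,
fixed $0<\sigma<1$, and $|1-N\mu|\ge\rho>0$, the matrix \eqref{eq:c}
exists with probability tending to one as $N\to\infty$. Its
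auto-covariances ($i=j$) and cross-covariances ($i\neq j$) have the
means}
\begin{equation}
\overline{c_{ij}}=D_{\mathrm{r}}\,(\delta_{ij}+\gamma)
+\left(\delta_{ij}+\tfrac{1}{N}\right)o(1)\label{eq:mean}
\end{equation}
\emph{and the variances}
\begin{align}
\overline{\delta c_{ij}^{2}}
&=R^{2}\left[\frac{1}{(1-R^{2})^{2}}+\frac{1}{1-R^{2}}\right]
D_{\mathrm{r}}^{2}\,\frac{1+\delta_{ij}}{N}\nonumber\\
&\quad+\delta_{ij}\,\frac{\kappa R^{4}D_{\mathrm{r}}^{2}}{N}+\frac{o(1)}{N},
\label{eq:var}
\end{align}
\emph{where $o(1)$ tends to zero in probability.}

For Gaussian weights $\kappa=0$, and these are the leading-order
expressions of Ref.~\cite{DDH}. They describe a single large network
and cannot be read as unrestricted disorder averages. Already at
$\mu=0$, the entry $c_{NN}=Dh/s^{2}$ has infinite expectation for
Gaussian weights, because $h\ge1$ and $s$ has a positive density at
zero.

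For other weights, both means and the variance of cross-covariances are
unchanged. The variance of auto-covariances, however, contains a term
that the truncation at the second cumulant in Ref.~\cite{DDH} omits. It
arises because the summed squared input weights differ between neurons.
An Erd\H{o}s--R\'enyi network with fixed connection probability $p$ and
weight $w_{0}/\sqrt{N}$ has $\mu=pw_{0}/\sqrt{N}$,
$\sigma^{2}=p(1-p)w_{0}^{2}$, and $\kappa=1/[p(1-p)]-6$. At $p=0.1$ and
$R=1/2$, the term raises $\overline{\delta c_{ii}^{2}}$ by about one
fifth. Its relative size vanishes as $R\to1$.

The divergence of Eqs.~\eqref{eq:mean} and \eqref{eq:var} at $R=1$ has a
simple origin in the growth picture. A new neuron has variance
$h\simeq A$, in units of $D$, and the network amplifies its contribution
to the total variance by $|\bb|^{2}\simeq A$. The resulting law
$dA/dt=A^{2}$ blows up at $t=1$. The distance from this point can be
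recovered from the covariances, since Eqs.~\eqref{eq:mean} and
\eqref{eq:var} give the estimator of Ref.~\cite{DDH},
\begin{equation}
R^{2}=1-\left(1+N\,\frac{\overline{\delta c_{ij}^{2}}}
{\overline{c_{ii}}^{\,2}}\right)^{-1/2}+o(1),\quad i\neq j.
\end{equation}
It involves neither $\kappa$ nor $\mu$ and is therefore consistent
throughout the ensemble \eqref{eq:W}.

As in Ref.~\cite{DDH}, the results concern the leading order in $N$ for
homogeneous networks with uniform noise. We have not determined
subleading corrections, nor treated limits in which $\sigma$ or $N\mu$
approaches one as $N$ grows. Networks with several populations would
require one set of traces per population and are a natural next case
for the method.

\begin{thebibliography}{99}

\bibitem{DDH} D.~Dahmen, M.~Diesmann, and M.~Helias,
\emph{Distributions of covariances as a window into the operational
regime of neuronal networks}, arXiv:1605.04153 (2016). A detailed
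derivation is in D.~Dahmen, S.~Gr\"un, M.~Diesmann, and M.~Helias,
arXiv:1711.10930.

\bibitem{Layer} M.~Layer, M.~Helias, and D.~Dahmen, \emph{Effect of
synaptic heterogeneity on neuronal coordination}, arXiv:2308.00421.

\bibitem{Hu} Y.~Hu and H.~Sompolinsky, \emph{The spectrum of covariance
matrices of randomly connected recurrent neuronal networks with linear
dynamics}, PLoS Comput. Biol. \textbf{18}, e1010327 (2022).

\bibitem{Clark23} D.~G. Clark, L.~F. Abbott, and A.~Litwin-Kumar,
\emph{Dimension of activity in random neural networks}, Phys. Rev.
Lett. \textbf{131}, 118401 (2023).

\bibitem{Clark26} D.~G. Clark, \emph{Linear equivalence of nonlinear
recurrent neural networks}, arXiv:2604.23489.

\bibitem{ORourke} S.~O'Rourke, \emph{Fluctuations of matrix entries of
analytic functions of non-Hermitian random matrices}, arXiv:1110.4323.

\bibitem{EKR} L.~Erd\H{o}s, T.~Kr\"uger, and D.~Renfrew, \emph{Power law
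decay for systems of randomly coupled differential equations},
arXiv:1708.01546.

\bibitem{Feng} P.~Feng, \emph{Covariance spectra of random linear
systems near instability}, arXiv:2610.34920.

\bibitem{MPV} M.~M\'ezard, G.~Parisi, and M.~A. Virasoro, \emph{Spin
Glass Theory and Beyond} (World Scientific, Singapore, 1987).

\bibitem{Brezin} E.~Br\'ezin and J.~Zinn-Justin, \emph{Renormalization
group approach to matrix models}, Phys. Lett. B \textbf{288}, 54 (1992).

\bibitem{Kurtz} T.~G. Kurtz, \emph{Solutions of ordinary differential
equations as limits of pure jump Markov processes}, J. Appl. Probab.
\textbf{7}, 49 (1970).

\bibitem{Wormald} N.~C. Wormald, \emph{Differential equations for random
processes and random graphs}, Ann. Appl. Probab. \textbf{5}, 1217
(1995).

\bibitem{Burkholder} D.~L. Burkholder, \emph{Distribution function
inequalities for martingales}, Ann. Probab. \textbf{1}, 19 (1973).
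Equation~\eqref{eq:burk} is the bound
$\|\sum_{k}Y_{k}\|_{r}^{2}\le K_{r}\|\sum_{k}Y_{k}^{2}\|_{r/2}$ followed by
Minkowski's inequality.

\end{thebibliography}

\end{document}
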